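\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\def\S{\mathcal{S}}
\def\X{\mathcal{X}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Roll}{\operatorname{Roll}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\aad}{\alpha_{\mathrm{ad}}}
\newcommand{\aob}{\alpha_{\mathrm{ob}}}

\title{Anchor Graphs: Minimax Optimal and Computationally Efficient RL\\ under Linear $Q^{\pi}$ Realizability for Deterministic Dynamics}
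\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online reinforcement learning with deterministic transitions, stochastic rewards and varying initial states, when the $Q$-function of every policy is within $\kappa$ of a linear function of $d$ given features. Ke, Zhang and Wang (2026) gave an efficient algorithm whose regret over $T$ episodes of length $H$ is $\tO(dH^3\sqrt T+\sqrt dH^2\kappa T)$. Under the same assumptions, we give an efficient algorithm with regret $\tO(dH\sqrt T+dH^2+\sqrt dH\kappa T)$. It does not need to know $\kappa$. For i.i.d.\ or oblivious initial states and action set $\A$, the first term improves to $H\sqrt{dT\min\{d,\log|\A|\}}$. We prove lower bounds that match up to logarithmic factors. For $\kappa=0$ they cover every number of actions and episodes, and the term in $\kappa$ is matched for large action sets.

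The algorithm first learns, without using rewards, a graph on $\tO(dH)$ nodes that contains every reachable decision of consequence. It then solves a bandit problem on the paths of this graph. The only $Q$-function it estimates is that of one fixed policy, so its data never become stale.
\end{abstract}

\section{Introduction}
Linear $Q^\pi$ realizability asks that the action values of all policies be linear in a known feature map. It is the natural condition for policy iteration with linear function approximation, and it is strictly weaker than the linear MDP assumption of \citet{jin2020}. The first efficient algorithms under this condition used a simulator \citep{du2020,lattimore2020,yin2022,weisz2022}. \citet{weisz2023} then showed that polynomially many online episodes suffice, by a computationally inefficient method.

\citet{ke2026} obtained an efficient online algorithm for deterministic transitions, while allowing noisy rewards and arbitrary initial states. Their Frozen Policy Iteration (FPI) has regret
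\[
\tO\big(dH^3\sqrt T+\sqrt dH^2\kappa T\big),
\]
where $\kappa$ is the misspecification level and is an input to the algorithm. The bound is tight for $H=1$ and large action sets, and the authors ask whether its dependence on $H$ can be improved. There is room for a factor of $H^2$, since playing $H$ unrelated linear bandits in sequence costs only $dH\sqrt T$.

We close this gap. Our algorithm, \emph{Anchor Graph Learning} (AGL), has regret
\[
\tO\big(dH\sqrt T+dH^2+\sqrt dH\kappa T\big)
\]
under the assumptions of \citet{ke2026}, even for adaptively chosen initial states (Theorem~\ref{thm:main}). It is not given $\kappa$, and its time per episode and memory are $\poly(d,H,|\A|,\log T)$. When the initial states do not react to the learner, one factor $\sqrt d$ can be replaced by $\sqrt{\log|\A|}$. Together with our lower bounds (Theorem~\ref{thm:lower}), this shows that for $\kappa=0$ and i.i.d.\ initial states the minimax regret is
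\[
\widetilde\Theta\Big(\min\Big\{HT,\;H\sqrt{dT\min\{d,\log|\A|\}}+dH^2\Big\}\Big)
\]
for all $d,H,|\A|\ge2$ and all $T$, and that it is attained in polynomial time. Unless stated otherwise, a tilde hides powers of $\log(dHT/\delta)$, where $\delta$ is the failure probability. It never hides a dependence on $|\A|$.

Two observations drive the result. First, if the action matters at a state, then the indicator of reaching that state is nearly linear in the features. With deterministic transitions this indicator is $0$ or $1$, so rounding a coarse linear prediction recovers it exactly. All the relevant dynamics can thus be learned in $\tO(dH)$ episodes. Second, the Bellman equation of one fixed policy expresses each mean reward as a linear function of $2d$ observed features, whichever policy is being played. We can therefore regress on single rewards instead of returns.

\section{Related Work}
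\paragraph{Linear $Q^\pi$ Realizability.} The closest work is \citet{ke2026}; see Table~\ref{table}. We use a coverage test of the same form as theirs and that of \citet{yin2022}. From \citet{weisz2023} we take the range of a state, the idea of playing a default action at states of low range, and the device of subtracting two $Q$-functions to show that other quantities are linear. The exact prediction by rounding and the resulting graph are our additions. For stochastic transitions, \citet{mhammedi2025} gives an online algorithm that calls a cost-sensitive classification oracle.

\paragraph{Other Linear Models.} Linear MDPs with stochastic transitions have minimax regret $\widetilde\Theta(dH^{3/2}\sqrt T)$ for large $T$ \citep{zhou2021,he2023}. They are linearly $Q^\pi$ realizable, so no worst-case bound that covers stochastic transitions can reach our rate. Under linear Bellman completeness, efficient algorithms are known for deterministic transitions \citep{wu2024,mhammedi2026} and recently for stochastic ones \citep{fan2026}. That condition does not follow from ours \citep[Figure~1]{ke2026}. \citet{wen2013} need only a realizable optimal $Q$-function, but require noiseless rewards. The fact that Bellman residual regression is unbiased for deterministic dynamics is classical \citep{baird1995}.

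\paragraph{Linear Bandits.} Keeping separate data for each accuracy level is due to \citet{auer2002} and \citet{chu2011}. \citet{takemura2021} showed that this adapts to unknown misspecification, and \citet{he2021} used it for Uniform-PAC bounds. Our graph has exponentially many paths, so we cannot eliminate them one at a time. We instead compare widths with estimated gaps through linear optimization, an idea found in \citet{katz2020} and \citet{wagenmaker2021}. We also intersect confidence intervals across levels, in the spirit of \citet{lepski1990}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lllc}
\toprule
 & Initial states & Regret, up to logarithms & Uses $\kappa$\\
\midrule
\citet{ke2026} & adaptive & $dH^3\sqrt T+\sqrt dH^2\kappa T$ & yes\\
Theorem~\ref{thm:main}(a) & adaptive & $dH\sqrt T+dH^2+\sqrt dH\kappa T$ & no\\
Theorem~\ref{thm:main}(b) & oblivious & $H\sqrt{dT\min\{d,\log|\A|\}}+dH^2+\sqrt dH\kappa T$ & no\\
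\midrule
Theorem~\ref{thm:lower} (lower bound) & i.i.d. & $H\sqrt{dT\min\{d,\log|\A|\}}+dH^2+\sqrt dH\kappa T$ & \\
\bottomrule
\end{tabular}
\caption{Regret for deterministic transitions. Every entry is capped at $HT$. The last term of the lower bound requires $|\A|\ge2T$.}
\label{table}
\end{table}

\section{Preliminaries}
The state space is a disjoint union $\S=\S_1\cup\dots\cup\S_H$ and may be infinite. States in $\S_h$ have \emph{stage} $h$. The action set $\A$ is finite, with $|\A|\ge2$. Playing $a$ at $s$ yields a fresh reward from a distribution $R(s,a)$ on $[0,1]$ with mean $r(s,a)$. A policy is a map $\pi:\S\to\A$, with the usual value functions $Q^\pi$ and $V^\pi$, and $V^*$ is the optimal value. The learner is given a feature map $\phi:\S\times\A\to\R^d$. We add a terminal state $\bot$ at stage $H+1$ whose features and values are zero. The following assumptions are those of \citet{ke2026}, and they are in force throughout.

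\begin{assumption}[Linear $Q^\pi$ Realizability]\label{as:lin}
There is $\kappa\ge0$ such that every policy $\pi$ and stage $h$ admit a vector $\theta_h^\pi$ with $|Q^\pi(s,a)-\langle\phi(s,a),\theta_h^\pi\rangle|\le\kappa$ on $\S_h\times\A$.
\end{assumption}
\begin{assumption}[Boundedness]\label{as:bound}
Always $\|\phi(s,a)\|_2\le1$ and $\|\theta_h^\pi\|_2\le B:=\sqrt dH$.
\end{assumption}
\begin{assumption}[Deterministic Transitions]\label{as:det}
Each pair $(s,a)$ has a single successor $P(s,a)$, which lies in the next stage.
\end{assumption}

Initial states are \emph{adaptive} if each may depend on all earlier episodes. They are \emph{oblivious} if the whole sequence is chosen, possibly at random, before the interaction; this includes the i.i.d.\ case. If $(s_h^{(t)},a_h^{(t)})_{h\in[H]}$ is the trajectory of episode $t$, we set
\[
\gap_t=V^*(s_1^{(t)})-\sum_{h=1}^Hr(s_h^{(t)},a_h^{(t)})\in[0,H],\qquad \Reg(T)=\sum_{t=1}^T\gap_t .
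\]
We drop the superscript when the episode is fixed. We write $\|x\|_M=\sqrt{x^\top Mx}$ and $(x)_+=\max\{x,0\}$.

\section{Learning the Anchor Graph without Rewards}\label{sec:graph}
This section reduces the MDP to a small acyclic graph. The construction takes an integer $\tau\ge2$, later set to $T$, and uses the constants
\[
L=\lceil\log_2\tau\rceil,\qquad \lambda=\frac1{HB^2\tau^2},\qquad D=4d\ln\Big(1+\frac{16^{L+1}}{\lambda^2}\Big)=\mathcal O\big(d\log(dH\tau)\big).
\]

\subsection{The Algorithm}
\paragraph{Views and Rollouts.} Fix any \emph{default action} $\bar a$. The \emph{view} of $s\in\S_h$ is $[s]=(h,(\phi(s,a))_{a\in\A})$, and $[\bot]=\bot$. The algorithm uses states only through their views, and different states may share one. For a view $z$, its stage and the features $\phi(z,a)$ are well defined. For $s\in\S_h$ let
\[
\Roll(s,a)=\{[s_{h+1}],\dots,[s_H]\},\qquad\text{where } s_{h+1}=P(s,a)\text{ and } s_{k+1}=P(s_k,\bar a)\text{ for }k>h.
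\]

\paragraph{Datasets and Anchors.} For each stage $h$ we keep a list $\D_h$ of entries $(\phi_i,\mathcal R_i)$, each of the form $(\phi(s,a),\Roll(s,a))$. We also keep a set $\K$ of views, called \emph{anchors}. All start empty. Let $\Sigma_h=\lambda I+\sum_{i\in\D_h}\phi_i\phi_i^\top$. A pair $(z,a)$ of stage $h$ is \emph{covered} if $\|\phi(z,a)\|_{\Sigma_h^{-1}}\le1$. For a covered pair, we predict the anchors on its rollout by rounding a least squares estimate:
\[
c(z,a,y)=\phi(z,a)^\top\Sigma_h^{-1}\sum_{i\in\D_h}\phi_i\,\I\{y\in\mathcal R_i\},\qquad N(z,a)=\{y\in\K:c(z,a,y)>1/2\}.
\]
Every member of $N(z,a)$ has stage greater than $h$.

\paragraph{The Graph.} Given the initial state $s_1$, the \emph{anchor graph} $G$ is grown from the root $[s_1]$. For each node $z\ne\bot$ and each covered pair $(z,a)$, we add the node $y$ and the edge $(z,a,y)$ for all $y\in N(z,a)\cup\{\bot\}$. A \emph{path} always runs from the root to $\bot$.

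To \emph{execute} a walk from the root, we play $a$ at the stage of $z$ for each of its edges $(z,a,y)$, and $\bar a$ at all other stages. The walk is \emph{realized} if each of its nodes is the view of a visited state. Otherwise it \emph{misses} the first node for which this fails.

\paragraph{Survey Episodes.} Let $z\ne\bot$ be a node of $G$. The pair $(z,a)$ is \emph{unresolved} if
\begin{itemize}
\item it is not covered, or
\item it is covered, and some $y\in N(z,a)$ has $(y,\bar a)$ covered and $N(y,\bar a)\not\subseteq N(z,a)$.
\end{itemize}
In the second case two predictions contradict each other. Whenever there is an unresolved pair, we spend the episode on Algorithm~\ref{alg:survey}. Only these \emph{survey episodes} change $\D_h$ and $\K$.

\begin{algorithm}[htbp]
\caption{$\textsc{Survey}(z,a)$. Coverage and $N$ refer to the start of the episode.}\label{alg:survey}
\begin{algorithmic}[1]
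\State Take a walk in $G$ from the root to $z$, extend it by $(z,a,\bot)$, and execute it to get $(s_h,a_h)_{h\in[H]}$
\For{all $j<k\le H$ with $([s_j],a_j)$ covered and $a_i=\bar a$ for $j<i<k$}
\State Delete from $\K$ each $y$ of stage $k$ with $\I\{y\in N([s_j],a_j)\}\ne\I\{y=[s_k]\}$
\EndFor
\For{all $j\le H$ with $([s_j],a_j)$ not covered and $a_i=\bar a$ for $i>j$}
\State Append $(\phi(s_j,a_j),\{[s_{j+1}],\dots,[s_H]\})$ to $\D_j$; if $j<H$, add $[s_{j+1}]$ to $\K$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Analysis}
The statements of this subsection hold surely. They are proved in Appendix~\ref{app:graph}. The first follows because each survey appends an entry or deletes an anchor.

\begin{lemma}\label{lem:count}
Always $|\D_h|\le D$. The whole run makes at most $HD$ additions to $\K$ and has at most $2HD$ survey episodes.
\end{lemma}

Let $\rho=16\kappa\sqrt D+4/\tau$. A view $y$ of stage $k\in\{2,\dots,H\}$ is \emph{critical} if
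\[
|\langle\phi(y,b)-\phi(y,\bar a),\theta_k^\pi\rangle|>\rho\qquad\text{for some policy $\pi$ and action $b$.}
\]
A state is critical if its view is. The algorithm does not know which views are critical, but it never errs on them.

\begin{lemma}\label{lem:exact}
At the start of any episode, if $([s],a)$ is covered and $y$ is critical, then $y\in N([s],a)$ if and only if $y\in\Roll(s,a)$.
\end{lemma}

Next we give values to the edges. Let $\bar Q,\bar V$ be the value functions of the policy that always plays $\bar a$, and stack its $H$ parameters into $\bar\theta\in\R^{dH}$. Let $\Phi(s,a)\in\R^{dH}$ hold $\phi(s,a)$ in the block of the stage of $s$ and zeros elsewhere, with $\Phi(\bot,\cdot)=0$. For an edge $e=(z,a,y)$ from stage $h$ to stage $k$, put
\[
x_e=\Phi(z,a)-\Phi(y,\bar a),\qquad v(e)=\langle x_e,\bar\theta\rangle,\qquad J(e)=\{h,\dots,k-1\}.
\]
Every function on edges is extended to paths by summation. Along a trajectory, let $\psi_h=\Phi(s_h,a_h)-\Phi(s_{h+1},\bar a)$. Since $r(s_h,a_h)=\bar Q(s_h,a_h)-\bar Q(s_{h+1},\bar a)$,
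\begin{equation}\label{eq:reward}
|r(s_h,a_h)-\langle\psi_h,\bar\theta\rangle|\le2\kappa .
\end{equation}
If the trajectory realizes the path $p$, then telescoping gives
\begin{equation}\label{eq:telescope}
x_e=\sum_{h\in J(e)}\psi_h\quad\text{for }e\in p,\qquad\text{and hence}\qquad\Big|v(p)-\sum_{h=1}^Hr(s_h,a_h)\Big|\le2H\kappa .
\end{equation}

Some paths pass through wrongly predicted anchors and cannot be realized. The next lemma says that the graph contains a nearly optimal path, and that even unrealizable paths cannot look much better. Let $\zeta=H(\rho+10\kappa)$.

\begin{lemma}\label{lem:graph}
If there is no unresolved pair, then $G$ has a path $p^\circ$, all of whose inner nodes are critical, such that $\Delta(p):=v(p^\circ)+\zeta-v(p)$ has the following properties.
\begin{enumerate}
\item[(i)] If a path $p$ is executed and realized, then the gap of the episode is at most $\Delta(p)$.
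\item[(ii)] Every path $p$ of $G$ has $\Delta(p)\ge0$.
\end{enumerate}
\end{lemma}

\section{Regret Minimization via Anchor Graphs}\label{sec:regret}
Algorithm~\ref{alg:main} uses the remaining episodes to find a good path. For $\delta\in(0,1)$, its confidence parameter $\alpha\ge1$ is one of
\[
\aad=\sqrt{D+\ln(LH/\delta)},\qquad \aob=\sqrt{\ln\big(2\tau L(HD+1)^2|\A|/\delta\big)} .
\]
Level $l\in[L]$ aims at accuracy $\varepsilon_l=72\alpha H2^{-l}$, and level $L+1$ only exploits.

\begin{algorithm}[htbp]
\caption{Anchor Graph Learning (AGL)}\label{alg:main}
\begin{algorithmic}[1]
\State $M_{l,h}\gets\lambda I_{dH}$ and $b_{l,h}\gets0$ for $l\in[L],h\in[H]$; \ $\X_l\gets\emptyset$ for $l\in[L+1]$
\For{$t=1,2,\dots$}
\State Observe $s_1$ and build $G$
\State \textbf{if} some pair $(z,a)$ is unresolved \textbf{then} run $\textsc{Survey}(z,a)$ and go to the next episode
\State $G_0\gets G$; \ $\hat v_0(e)\gets0$ and $I_0(e)\gets\R$ for all edges $e$
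\For{$l=1,\dots,L+1$}
\State $G_l\gets G_{l-1}$ without the nodes in $\X_l$; \ $m_l\gets\max_{q\text{ path of }G_l}\hat v_{l-1}(q)$
\State \textbf{if} $l=L+1$ \textbf{then} let $p$ attain $m_l$ and \textbf{break}
\State Let $p$ maximize $\hat v_{l-1}(p)+12w_l(p)$ over the paths of $G_l$ \Comment{$w_l,\tilde v_l$ are given in \eqref{eq:est}}
\State \textbf{if} $\hat v_{l-1}(p)+12w_l(p)>m_l+\varepsilon_l$ \textbf{then break}\label{line:test}
\For{each edge $e$ of $G_l$}
\State $\hat v_l(e)\gets$ the point of $I_{l-1}(e)$ nearest to $\tilde v_l(e)$
\State $I_l(e)\gets I_{l-1}(e)\cap[\hat v_l(e)-w_l(e),\hat v_l(e)+w_l(e)]$
\EndFor
\EndFor
\State Execute $p$ and observe $(s_h,a_h,r_h)_{h\in[H]}$ \Comment{the current $l$ is the \emph{level of the episode}}
\If{$p$ misses a node $y$}
\State Add $y$ to $\X_l$
\ElsIf{$l\le L$}
\State For each $h$ with $\|\psi_h\|_{M_{l,h}^{-1}}>2^{-l}$, add $\psi_h\psi_h^\top$ to $M_{l,h}$ and $r_h\psi_h$ to $b_{l,h}$\label{line:store}
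\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Edge Estimates.} An edge pools the data of the stages that it spans. With $M_{l,e}=\sum_{h\in J(e)}M_{l,h}$, define
\begin{equation}\label{eq:est}
\tilde v_l(e)=x_e^\top M_{l,e}^{-1}\sum_{h\in J(e)}b_{l,h},\qquad w_l(e)=3\alpha\sqrt{|J(e)|}\,\|x_e\|_{M_{l,e}^{-1}} .
\end{equation}
Both can be computed without knowing the states that the edge skips.

\paragraph{Choosing the Level.} Line~\ref{line:test} looks for a path whose width is large compared with $\varepsilon_l$ plus its estimated gap. This is a longest path problem in an acyclic graph. If there is no such path, we say that level $l$ is \emph{passed}. The test uses no reward of level $l$, and a node missed at level $l$ stays available to all lower levels. This separation is what permits the smaller parameter $\aob$. All ties and free choices in both algorithms are settled by fixed rules that depend only on the candidates.

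\paragraph{Unknown Misspecification.} The intervals of a high level may be invalid, since its bias may exceed its width. Projection keeps the estimates of such levels inside the last valid interval. The algorithm does not need to know which one that is.

\medskip
For the analysis, let
\[
\eta=144\kappa H\sqrt D+4H/\tau\ge\zeta,\qquad \bar\varepsilon=5\max\{2\eta,\varepsilon_L\}=\mathcal O\big(\kappa H\sqrt D+\alpha H/\tau\big).
\]
The next three lemmas apply to two kinds of run. In the first, $\alpha=\aad$, the initial states are adaptive, and the run may be infinite. In the second, $\alpha=\aob$, the initial states are oblivious, and the run has $\tau$ episodes. The proofs are in Appendix~\ref{app:regret}.

\begin{lemma}\label{lem:conf}
The following event $\mathcal E$ has probability at least $1-\delta$. In every episode, for every level $l\le L$ that the loop reaches and that has $\varepsilon_l\ge\eta$, all edges $e$ of $G_l$ satisfy $|\tilde v_l(e)-v(e)|\le w_l(e)$.
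\end{lemma}

\begin{lemma}\label{lem:gap}
On $\mathcal E$, suppose that episode $t$ has level $l$ and realizes its path $p$. Then $\gap_t\le120w_l(p)+\bar\varepsilon$ if $l\le L$, and $\gap_t\le\bar\varepsilon$ if $l=L+1$.
\end{lemma}

The lengths $|J(e)|$ along a path sum to $H$. Summing the squared widths therefore costs one factor $H$, and the $H$ separate regressions cost one more.

\begin{lemma}\label{lem:master}
On $\mathcal E$, there is a set $\B$ of at most $(2L+3)HD$ episodes such that
\[
\sum_{t\notin\B}(\gap_t-\bar\varepsilon)_+^2\le(416\,\alpha H)^2LD .
\]
\end{lemma}

Our main result follows by Cauchy--Schwarz.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lin}--\ref{as:det} hold, let $T\ge2$, and run Algorithm~\ref{alg:main} with $\tau=T$.
\begin{enumerate}
\item[(a)] For adaptive initial states and $\alpha=\aad$, with probability at least $1-\delta$,
\[
\Reg(T)=\tO\big(dH\sqrt T+dH^2+\sqrt dH\kappa T\big).
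\]
\item[(b)] For oblivious initial states and $\alpha=\min\{\aad,\aob\}$, with probability at least $1-\delta$,
\[
\Reg(T)=\tO\Big(H\sqrt{dT\min\{d,\log|\A|\}}+dH^2+\sqrt dH\kappa T\Big).
\]
\end{enumerate}
If the algorithm is restarted on a doubling schedule, each bound holds for all $T$ simultaneously.
\end{theorem}

Since $\Reg(T)\le HT$, the term $dH^2$ may be replaced by $\min\{dH^2,HT\}\le\sqrt{dH^3T}$. The improvement over FPI thus needs no lower bound on $T$.

\paragraph{Time and Space Complexity.} By Lemma~\ref{lem:count}, the datasets hold at most $H^2D$ views, each with $d|\A|$ feature entries. The graph has at most $HD+2$ nodes and $(HD+1)^2|\A|$ edges. Each level inverts at most $H^2$ matrices of order $dH$ and solves two longest path problems. Counting arithmetic operations, square roots, comparisons and feature evaluations, the time per episode and the memory are $\poly(d,H,|\A|,\log T)$. The total time is therefore nearly linear in $T$. The bounds given for FPI are quadratic in $T$ for time and linear in $T$ for memory.

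\paragraph{Extensions.} Lemma~\ref{lem:master} also bounds the number of poor episodes in an infinite run.

\begin{corollary}\label{cor:pac}
Fix $\tau\ge2$ and $\alpha=\aad$, and let the initial states be adaptive. With probability at least $1-\delta$, simultaneously for all $\varepsilon\ge2\bar\varepsilon$,
\[
|\{t\ge1:\gap_t>\varepsilon\}|=\tO\big(dH+d^2H^2/\varepsilon^2\big).
\]
Here $\bar\varepsilon=\tO(\sqrt dH(\kappa+1/\tau))$, and the tildes hide powers of $\log(dH\tau/\delta)$.
\end{corollary}

If $\kappa>0$ is known, the choice $\tau=\lceil1/\kappa\rceil+1$ gives a Uniform-PAC bound above the floor $\tO(\sqrt dH\kappa)$, with powers of $\log(1/\kappa)$ in the count. \citet{ke2026} obtain $\tO(d^2H^6/\varepsilon^2)$ above the floor $\tO(\sqrt dH^2\kappa)$, and $\tO(d^2H^4/\varepsilon^2)$ for a single prescribed $\varepsilon$.

\section{Lower Bounds}\label{sec:lower}
Each term of Theorem~\ref{thm:main} is necessary.

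\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d,H,|\A|\ge2$ and $T\ge1$, and fix any learner. For each item below, some MDP with i.i.d.\ initial states satisfies Assumptions~\ref{as:lin}--\ref{as:det} and forces expected regret at least
\begin{enumerate}
\item[(a)] $c\min\big\{HT,\,H\sqrt{dT\min\{d,\log|\A|\}}\big\}$, with $\kappa=0$;
\item[(b)] $c\min\{HT,\,dH^2\}$, with $\kappa=0$;
\item[(c)] $c\min\big\{HT,\,H\kappa T\sqrt{d/\ln(2T)}\big\}$, for any given $\kappa>0$, provided $|\A|\ge2T$.
\end{enumerate}
\end{theorem}

The instances adapt standard ones. Part (a) uses hypercube bandits in parallel and in series \citep[cf.][Chapter~24]{book}. Part (b) uses combination locks. Part (c) repeats the nearly orthogonal construction of \citet{du2020} and \citet{lattimore2020} at every stage. Appendix~\ref{app:lower} gives the proofs.

\section{Discussions and Open Problems}
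\paragraph{The Role of Deterministic Transitions.} Determinism allows the rounding in Lemma~\ref{lem:exact} and gives the regression model \eqref{eq:reward}. The lower bound of \citet{zhou2021} shows that the rate $dH\sqrt T$ fails without it.

\paragraph{Small Action Sets.} Our bounds leave two cases unmatched when $|\A|$ is small. One is the coefficient of $\kappa T$. The other is the dependence of the leading term on $d$ for adaptive initial states.

\paragraph{General Function Classes.} Our regression uses differences of functions from two consecutive stages. For linear classes this only doubles the dimension. We have not extended the argument to classes of bounded eluder dimension, which \citet{ke2026} also treat.

\appendix

\section{Missing Proofs in Section~\ref{sec:graph}}\label{app:graph}

\subsection{Size of the datasets}
We use the elliptical potential lemma in the following form. The last step of its proof follows \citet{ke2026}.

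\begin{lemma}\label{lem:potential}
Let $y_1,\dots,y_n$ lie in a subspace of dimension at most $2d$, with $\|y_i\|_2^2\le2$. Put $M_i=\lambda I+\sum_{j\le i}y_jy_j^\top$ and $u_i=\|y_i\|_{M_{i-1}^{-1}}$. If all $u_i>2^{-L}$, then
\[
\sum_{i=1}^n\min\{1,u_i^2\}\le2\ln\frac{\det M_n}{\det M_0}\le D .
\]
\end{lemma}
\begin{proof}
The first inequality follows from $\det M_i=(1+u_i^2)\det M_{i-1}$ and $\min\{1,x\}\le2\ln(1+x)$. The matrix $M_n-M_0$ has rank at most $2d$ and trace at most $2n$. By AM--GM, the middle term is at most $4d\ln(1+n/(d\lambda))$. Using $\ln(1+x)\le\sqrt x$ we get $n4^{-L}\le4d\sqrt{n/(d\lambda)}$. Thus $n/(d\lambda)\le16^{L+1}/\lambda^2$, which gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
An episode appends at most one entry to $\D_h$, and its vector has $\Sigma_h^{-1}$-norm above $1$. Lemma~\ref{lem:potential} gives $|\D_h|\le D$. So there are at most $HD$ appends, at most $HD$ additions to $\K$, and at most $HD$ deletions. It remains to show that $\textsc{Survey}(z,a)$ always appends or deletes.

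If the walk misses a node $y$, consider its edge $(z',a',y)$. The view $z'$ was visited, $(z',a')$ is covered, and $y\in N(z',a')$. Hence $y$ is deleted.

Otherwise the trajectory visits $z$, plays $a$, and plays $\bar a$ afterwards. If $(z,a)$ is not covered, an entry is appended. If it is covered, there are anchors $y\in N(z,a)$ and $y'\in N(y,\bar a)\setminus N(z,a)$, with $(y,\bar a)$ covered. If $y$ is not visited, the pair $(z,a)$ deletes $y$. If $y'$ is visited, the pair $(z,a)$ deletes $y'$. If $y$ is visited and $y'$ is not, the pair $(y,\bar a)$ deletes $y'$.
\end{proof}

\subsection{Exact prediction of critical views}
\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $y$ be critical of stage $k$. We first show that, at the start of any episode, every covered pair satisfies
\begin{equation}\label{eq:round}
\big|c([s],a,y)-\I\{y\in\Roll(s,a)\}\big|<1/2 .
\end{equation}
Let $h$ be the stage of $s$. If $h\ge k$ both terms vanish, so let $h<k$. Choose $\pi$ and $b$ such that $g=\langle\phi(y,b)-\phi(y,\bar a),\theta_k^\pi\rangle$ has $|g|>\rho$. Let $\pi'$ play $\bar a$ at stages up to $k$ and follow $\pi$ afterwards. Let $\pi''$ agree with $\pi'$, except that it plays $b$ at every state with view $y$. Take any pair $(s',a')$ of stage $h$, and let $s_k$ be the state of stage $k$ on its rollout. Then
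\[
Q^{\pi''}(s',a')-Q^{\pi'}(s',a')=\I\{[s_k]=y\}\big(Q^\pi(s_k,b)-Q^\pi(s_k,\bar a)\big).
\]
Put $u=\theta_h^{\pi''}-\theta_h^{\pi'}$, so that $\|u\|_2\le2B$. Applying Assumption~\ref{as:lin} to all four terms gives
\begin{equation}\label{eq:indicator}
\big|\langle\phi(s',a'),u\rangle-g\,\I\{y\in\Roll(s',a')\}\big|\le4\kappa .
\end{equation}
Write $\phi=\phi(s,a)$ and $c_i=\phi^\top\Sigma_h^{-1}\phi_i$. Then
\[
\phi=\sum_ic_i\phi_i+\lambda\Sigma_h^{-1}\phi,\qquad \sum_ic_i^2+\lambda\|\Sigma_h^{-1}\phi\|_2^2=\|\phi\|_{\Sigma_h^{-1}}^2\le1 .
\]
In particular $\sum_i|c_i|\le\sqrt D$ and $\|\lambda\Sigma_h^{-1}\phi\|_2\le\sqrt\lambda$. Take the inner product of the first identity with $u$, and use \eqref{eq:indicator} for $(s,a)$ and for each entry of $\D_h$. This gives
\[
|g|\cdot\big|c([s],a,y)-\I\{y\in\Roll(s,a)\}\big|\le4\kappa(1+\sqrt D)+2B\sqrt\lambda\le\rho/2,
\]
which proves \eqref{eq:round}.

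By \eqref{eq:round}, $y\in N([s],a)$ implies $y\in\Roll(s,a)$, and the converse holds whenever $y\in\K$. In particular, a critical anchor is never deleted. It remains to show that $y\in\Roll(s,a)$ implies that $y$ was once added to $\K$.

In that case $c([s],a,y)\ne0$, so $y$ belongs to a stored rollout. Let $(s_j,a_j)_j$ be the survey trajectory that produced this entry. It has $[s_k]=y$ and $a_j=\bar a$ for all $j\ge k$. So the pair $([s_{k-1}],a_{k-1})$ was either covered already or appended in that survey. Appended pairs are covered, and coverage is never lost, so this pair is covered now. Applying \eqref{eq:round} to it shows that $y$ belongs to an entry of $\D_{k-1}$. As $y$ has stage $k$, it was added to $\K$ when that entry was appended.
\end{proof}

\subsection{Values of paths}
\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Call a state of stage in $\{2,\dots,H\}$ \emph{passive} if it is not critical. Define $\pi^\circ$ by backward induction: it plays $\bar a$ at passive states, and an action maximizing $Q^{\pi^\circ}(s,\cdot)$ elsewhere. Write $Q^\circ,V^\circ$ for its values. Then
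\begin{equation}\label{eq:adv}
Q^\circ(s,a)\le V^\circ(s)+\rho+2\kappa\qquad\text{for all }(s,a).
\end{equation}
At passive states this follows from the definition of a critical view, and elsewhere from the choice of $\pi^\circ$. Summing \eqref{eq:adv} along an optimal trajectory gives $V^*(s_1)\le V^\circ(s_1)+H(\rho+2\kappa)$.

Follow $\pi^\circ$ from $s_1$, and keep $s_1$, the critical states visited, and $\bot$. If $s,s'$ are consecutive kept states, then $s'=\bot$ or $[s']\in\Roll(s,\pi^\circ(s))$. All pairs at nodes of $G$ other than $\bot$ are covered. By Lemma~\ref{lem:exact} and induction along the trajectory, $([s],\pi^\circ(s),[s'])$ is therefore an edge of $G$. These edges form a path $p^\circ$ that the trajectory realizes. By \eqref{eq:telescope},
\begin{equation}\label{eq:pcirc}
v(p^\circ)\ge V^\circ(s_1)-2H\kappa .
\end{equation}
If $p$ is executed and realized, then \eqref{eq:telescope} and \eqref{eq:pcirc} bound the gap by $v(p^\circ)-v(p)+H(\rho+6\kappa)\le\Delta(p)$. This proves (i).

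For (ii), let $W=V^\circ-\bar V$. We use two facts.
\begin{itemize}
\item $W(s)\ge W(P(s,\bar a))$, with equality if $s$ is passive. This holds because $V^\circ(s)\ge Q^\circ(s,\bar a)$, with equality at passive states. Since $W(\bot)=0$, it follows that $W\ge0$.
\item If two critical states share a view, their values of $W$ differ by at most $4\kappa$. Indeed, by Assumption~\ref{as:lin}, each of $V^\circ=\max_aQ^\circ(\cdot,a)$ and $\bar V$ differs by at most $2\kappa$.
\end{itemize}
Let $e=(z,a,y)$ be an edge, and let $s,s'$ be any states with views $z,y$. We claim that
\begin{equation}\label{eq:W}
W(P(s,a))\ge W(s')-4\kappa .
\end{equation}
Follow $\bar a$ from $s'$, and let $s''$ be the first critical state met, possibly $s'$ itself. If there is none, then $W(s')=0$ and \eqref{eq:W} holds. Otherwise $W(s')=W(s'')$. Either $[s'']=y$, or $[s'']\in N(y,\bar a)$ by Lemma~\ref{lem:exact}. Since $(z,a)$ is not unresolved, in both cases $[s'']\in N(z,a)$. By Lemma~\ref{lem:exact} again, the rollout of $(s,a)$ meets a state $\tilde s$ with the view of $s''$. The two facts give $W(P(s,a))\ge W(\tilde s)\ge W(s'')-4\kappa$, which is \eqref{eq:W}.

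Since $\bar Q(s,a)=Q^\circ(s,a)-W(P(s,a))$, Assumption~\ref{as:lin}, \eqref{eq:W} and \eqref{eq:adv} give in turn
\[
v(e)\le\bar Q(s,a)-\bar V(s')+2\kappa\le Q^\circ(s,a)-V^\circ(s')+6\kappa\le V^\circ(s)-V^\circ(s')+\rho+8\kappa .
\]
Choose one state for each node of a path $p$, taking $s_1$ for the root, and sum over the edges. We get $v(p)\le V^\circ(s_1)+H(\rho+8\kappa)$, which is at most $v(p^\circ)+\zeta$ by \eqref{eq:pcirc}.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:regret}}\label{app:regret}

\subsection{Two basic facts}
A missed node was predicted by a covered pair but was absent from its rollout. By Lemma~\ref{lem:exact}, it is not critical. Hence no $\X_l$ contains a critical view, and \emph{every $G_l$ contains $p^\circ$}. In particular, the maxima in Algorithm~\ref{alg:main} are over nonempty sets.

Next, for positive definite matrices $M_h$ and vectors $y_h$,
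\begin{equation}\label{eq:subadd}
\Big\|\sum_hy_h\Big\|^2_{(\sum_hM_h)^{-1}}\le\sum_h\|y_h\|^2_{M_h^{-1}} .
\end{equation}
This follows from $\|y\|_{M^{-1}}^2=\max_u\{2\langle u,y\rangle-\|u\|_M^2\}$, since the maximum of a sum is at most the sum of the maxima.

\subsection{Concentration bound for edge values}
We use the self-normalized bound of \citet[Theorem~1]{abbasi2011}. Let $y_t$ be predictable vectors, let $\xi_t$ be adapted and conditionally $\sigma$-subGaussian, and put $M_t=\lambda I+\sum_{i\le t}y_iy_i^\top$. Then, with probability at least $1-\delta'$, for all $t$,
\begin{equation}\label{eq:selfnorm}
\Big\|\sum_{i\le t}y_i\xi_i\Big\|_{M_t^{-1}}^2\le\sigma^2\ln\frac{\det M_t}{\det M_0}+2\sigma^2\ln\frac1{\delta'} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
The vectors stored for $(l,h)$ in Line~\ref{line:store} are supported on at most two fixed blocks and have squared norm at most $2$. So Lemma~\ref{lem:potential} applies to them, and there are at most $4^lD$ of them. Index these samples by $i$. By \eqref{eq:reward}, the $i$-th stored reward is $\langle\psi^i,\bar\theta\rangle+\nu_i+\xi_i$, where $|\nu_i|\le2\kappa$ and $\xi_i$ is the reward minus its mean. With $S_{l,h}=\sum_i\psi^i\xi_i$ and $Z_{l,h}=\sum_i\psi^i\nu_i$,
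\begin{equation}\label{eq:decomp}
\tilde v_l(e)-v(e)=x_e^\top M_{l,e}^{-1}\sum_{h\in J(e)}\big(S_{l,h}+Z_{l,h}-\lambda\bar\theta\big).
\end{equation}
Every matrix $\Psi$ satisfies $\Psi^\top(\lambda I+\Psi\Psi^\top)^{-1}\Psi\preceq I$. Hence
\[
\|Z_{l,h}\|_{M_{l,h}^{-1}}\le\|\nu\|_2\le2\kappa2^l\sqrt D\le\alpha,
\]
where the last step uses $\varepsilon_l\ge144\kappa H\sqrt D$. Also $\|\lambda\bar\theta\|_{M_{l,h}^{-1}}\le\sqrt{\lambda H}B\le\alpha$. By Cauchy--Schwarz and \eqref{eq:subadd}, these two terms contribute at most $\frac23w_l(e)$ to \eqref{eq:decomp}. It remains to prove that, with probability at least $1-\delta$, all edges in question satisfy
\begin{equation}\label{eq:noise}
\Big|x_e^\top M_{l,e}^{-1}\sum_{h\in J(e)}S_{l,h}\Big|\le\alpha\sqrt{|J(e)|}\,\|x_e\|_{M_{l,e}^{-1}} .
\end{equation}

\emph{The case $\alpha=\aad$.} All actions of an episode are fixed once its initial state is seen, and transitions are deterministic. So $\psi_h$, and whether it is stored at level $l$, are determined before any reward of the episode is drawn. The noise is conditionally $\frac12$-subGaussian. Apply \eqref{eq:selfnorm} to each $(l,h)$ with $\delta'=\delta/(LH)$, and bound the determinant by Lemma~\ref{lem:potential}. With probability at least $1-\delta$, at all times and for all $(l,h)$,
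\[
\|S_{l,h}\|_{M_{l,h}^{-1}}^2\le D/8+\tfrac12\ln(LH/\delta)\le\alpha^2 .
\]
Now \eqref{eq:noise} follows from Cauchy--Schwarz and \eqref{eq:subadd}.

\emph{The case $\alpha=\aob$.} Condition on the sequence of initial states. Draw independent uniform variables $U^{(j)}_{t,h}$ for $0\le j\le L+1$. If episode $t$ has level $j$, generate its $h$-th reward by applying the quantile function of $R(s_h,a_h)$ to $U^{(j)}_{t,h}$; surveys use $j=0$. The level is chosen before the rewards of the episode, so this does not change the law of the run.

Fix $l\le L$ and condition also on all $U^{(j)}$ with $j<l$. We claim that the following are then deterministic at the start of each episode:
\[
(\D_h)_h,\qquad\K,\qquad \X_j\text{ and }(M_{j,h})_h\text{ for }j\le l,\qquad (b_{j,h})_h\text{ for }j<l .
\]
We argue by induction on the episode. These objects and the initial state determine whether the episode is a survey, has a given level $j\le l$, or passes level $l$, because the test at level $l$ does not use $b_{l,h}$. In the first two cases they determine the actions, and hence the trajectory. The listed objects are then updated using only the trajectory and, when $j<l$, the variables $U^{(j)}$. In the third case none of them changes. This proves the claim.

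The same argument shows that the following are deterministic for each episode $t$: whether level $l$ is reached, the graph $G_l$, and the times, stages and state-action pairs of the samples stored so far at level $l$, together with their vectors. The noises of these samples are functions of distinct variables $U^{(l)}_{t',h}$. They are thus independent and centered, and each ranges in an interval of length $1$. Their coefficients in \eqref{eq:noise} are $x_e^\top M_{l,e}^{-1}\psi^i$, with sum of squares at most $\|x_e\|^2_{M_{l,e}^{-1}}$. By Hoeffding's inequality, \eqref{eq:noise} fails with conditional probability at most $2e^{-2\alpha^2}$. Take a union bound over $\tau$ episodes and at most $(HD+1)^2|\A|$ edges, remove the conditioning, and sum over the $L$ levels. The total is at most $\delta$.
\end{proof}

\subsection{Regret analysis}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We have $\gap_t\le H\le\varepsilon_1$. If $\varepsilon_1<\eta$, this gives $\gap_t\le\bar\varepsilon$. If $l=1$, it gives $\gap_t\le12w_1(p)$ by Line~\ref{line:test}. So assume $l\ge2$ and $\varepsilon_1\ge\eta$. Let $l^*$ be the largest level in $[L]$ with $\varepsilon_{l^*}\ge\eta$. Then $5\varepsilon_{l^*}\le\bar\varepsilon$. Put $j^*=\min\{l-1,l^*\}\ge1$.

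For $j\le j^*$, each edge $e$ of $G_j$ has $v(e)\in I_j(e)$. Indeed, if $v(e)\in I_{j-1}(e)$, then projecting onto this interval cannot increase the distance to $v(e)$. So $|\hat v_j(e)-v(e)|\le w_j(e)$ on $\mathcal E$, and $v(e)\in I_j(e)$.

We prove by induction that for $1\le j\le j^*$,
\begin{equation}\label{eq:width}
w_j(q)\le\tfrac14\big(\varepsilon_j+\Delta(q)\big)\qquad\text{for all paths $q$ of $G_j$.}
\end{equation}
Level $1$ was passed and $\hat v_0=0$, so $12w_1(q)\le\varepsilon_1$. Since $\Delta\ge0$ by Lemma~\ref{lem:graph}(ii), this is the base case.

Suppose \eqref{eq:width} holds for some $j\le j^*$, and let $j<k\le l$. For each edge $e$ of $G_k$, both $\hat v_{k-1}(e)$ and $v(e)$ lie in $I_j(e)$, which has length at most $2w_j(e)$. Put $v^+=v(p^\circ)+\zeta$, so that $v(q)=v^+-\Delta(q)$. Every path $q$ of $G_k$ then satisfies
\[
v^+-\tfrac32\Delta(q)-\tfrac12\varepsilon_j\le\hat v_{k-1}(q)\le v^+-\tfrac12\Delta(q)+\tfrac12\varepsilon_j .
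\]
We have $\Delta\ge0$, and $G_k$ contains $p^\circ$ with $\Delta(p^\circ)=\zeta\le\varepsilon_j$. Hence $v^+-2\varepsilon_j\le m_k\le v^++\frac12\varepsilon_j$, and
\begin{equation}\label{eq:sandwich}
\tfrac12\Delta(q)-\tfrac52\varepsilon_j\le m_k-\hat v_{k-1}(q)\le\tfrac32\Delta(q)+\varepsilon_j .
\end{equation}
If $j<j^*$, then level $j+1$ was passed. By \eqref{eq:sandwich} with $k=j+1$,
\[
12w_{j+1}(q)\le\varepsilon_{j+1}+m_{j+1}-\hat v_j(q)\le3\varepsilon_{j+1}+\tfrac32\Delta(q).
\]
This completes the induction.

Now use Lemma~\ref{lem:graph}(i) and \eqref{eq:sandwich} with $j=j^*$, $k=l$ and $q=p$:
\[
\gap_t\le\Delta(p)\le2\big(m_l-\hat v_{l-1}(p)\big)+5\varepsilon_{j^*}.
\]
If $l=L+1$, the bracket vanishes and $j^*=l^*$, so $\gap_t\le\bar\varepsilon$. If $l\le L$, then $\varepsilon_{j^*}\le2\varepsilon_l+\varepsilon_{l^*}$. The bracket is nonnegative, so Line~\ref{line:test} gives
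\[
\gap_t\le10\big(m_l-\hat v_{l-1}(p)+\varepsilon_l\big)+\bar\varepsilon\le120w_l(p)+\bar\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
For an episode of level $l\le L$ that realizes its path, write $u_h=\|\psi_h\|_{M_{l,h}^{-1}}$, computed before the update. Let $\B$ consist of three kinds of episodes.
\begin{itemize}
\item Surveys. There are at most $2HD$.
\item Other episodes that miss a node. At level $l$, each adds a new member to $\X_l$. At most $HD$ views are ever anchors, so there are at most $(L+1)HD$ such episodes.
\item Episodes of level at most $L$ that realize their path and have some $u_h>1$. By Lemma~\ref{lem:potential} there are at most $D$ for each $(l,h)$, and at most $LHD$ in all.
\end{itemize}
Thus $|\B|\le(2L+3)HD$.

Take $t\notin\B$ of level $l\le L$, with path $p$. By Cauchy--Schwarz, \eqref{eq:telescope} and \eqref{eq:subadd},
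\[
w_l(p)^2\le9\alpha^2\Big(\sum_{e\in p}|J(e)|\Big)\sum_{e\in p}\|x_e\|^2_{M_{l,e}^{-1}}\le9\alpha^2H\sum_{h=1}^Hu_h^2 .
\]
Line~\ref{line:test} gives $w_l(p)>\varepsilon_l/12=6\alpha H2^{-l}$. The stages with $u_h\le2^{-l}$ contribute at most $9\alpha^2H^24^{-l}\le w_l(p)^2/4$ to the right side. Since all $u_h\le1$,
\[
w_l(p)^2\le12\alpha^2H\sum_{h:\,u_h>2^{-l}}\min\{1,u_h^2\}.
\]
This sum runs over exactly the samples stored in the episode. By Lemma~\ref{lem:potential}, its terms for a fixed $(l,h)$ total at most $D$ over the run. The squared widths therefore sum to at most $12\alpha^2H^2LD$. We conclude by Lemma~\ref{lem:gap} and $12\cdot120^2\le416^2$; episodes of level $L+1$ contribute zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\mathcal E$, Lemma~\ref{lem:master} and Cauchy--Schwarz give
\[
\Reg(T)\le(2L+3)H^2D+416\,\alpha H\sqrt{LDT}+\bar\varepsilon T .
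\]
For $\tau=T$ we have $D=\tO(d)$, $L=\tO(1)$ and $\bar\varepsilon T=\mathcal O(\kappa H\sqrt DT+\alpha H)$. Moreover $\aad^2=\tO(d)$ and $\aob^2=\tO(\log|\A|)$. This proves (a) and (b).

For the last claim, let the $i$-th run last $2^i$ episodes, with $\tau=2^i$ and failure probability $\delta/(2i^2)$. Gaps are nonnegative, so $\Reg(T)$ is at most the sum of the bounds of the runs begun by episode $T$. There are $\mathcal O(\log(2T))$ such runs, of total length $\mathcal O(T)$.
\end{proof}

\subsection{Uniform-PAC}
\begin{proof}[Proof of Corollary~\ref{cor:pac}]
If $\gap_t>\varepsilon\ge2\bar\varepsilon$, then $(\gap_t-\bar\varepsilon)_+^2\ge\varepsilon^2/4$. By Lemma~\ref{lem:master}, on $\mathcal E$ the number of such episodes is at most $(2L+3)HD+4(416\,\alpha H)^2LD/\varepsilon^2$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}
Each part of Theorem~\ref{thm:lower} uses a family of MDPs indexed by $\sigma$, with features that do not depend on $\sigma$. It suffices to bound the expected regret for uniformly random $\sigma$. Features are padded with zeros to dimension $d$.

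\subsection{Hypercube bandits}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $k=\min\{d-1,\lfloor\log_2|\A|\rfloor\}$ and $m=\lfloor d/(k+1)\rfloor$. Then $mk\ge d/4$, $m\le d/2$, and $k\ge\frac12\min\{d,\log_2|\A|\}$. Fix a surjection $f:\A\to\{\pm1\}^k$, and let $\gamma=\min\{1/(4k),\sqrt{m/T}/8\}$.

The states are $(j,h)\in[m]\times[H]$. The initial $j$ is uniform, and no action changes it. For $\sigma_{j,h}\in\{\pm1\}^k$, the reward at $(j,h)$ is Bernoulli with mean $\frac12+\gamma\langle f(a),\sigma_{j,h}\rangle\in[\frac14,\frac34]$. Let
\[
\phi((j,h),a)=e_j\otimes(1,f(a)/\sqrt k)/\sqrt2 .
\]
Then $Q^\pi$ is exactly linear. The $j$-th block of $\theta_h^\pi$ is $\sqrt2\,(\frac12+V^\pi(j,h+1),\gamma\sqrt k\,\sigma_{j,h})$. Its squared norm is at most $2((3H/4)^2+1/16)\le2H^2$, so $\|\theta^\pi_h\|_2^2\le dH^2$.

Fix $t,j,h$ and $i\in[k]$, and condition on episode $t$ starting at $(j,1)$. Compare two values of $\sigma$ that differ only in coordinate $(j,h,i)$. Before $a_h^{(t)}$ is chosen, they differ only through earlier rewards at $(j,h)$, whose expected number is at most $T/m$. Each such reward has KL divergence at most $(2\gamma)^2/(3/16)$. By the chain rule, the total divergence is at most $64\gamma^2T/(3m)\le1/3$. By Pinsker's inequality, the total variation distance is at most $1/2$.

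Averaged over $\sigma$, the $i$-th coordinates of $f(a_h^{(t)})$ and $\sigma_{j,h}$ therefore differ with probability at least $1/4$. Each such error adds $2\gamma$ to the regret. The expected regret is at least
\[
\gamma kHT/2\ge\min\big\{HT/8,\ H\sqrt{dkT}/32\big\}.\qedhere
\]
\end{proof}

\subsection{Combination locks}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $m=\lfloor d/2\rfloor$ and $K=\lfloor H/2\rfloor$, and fix a surjection $f:\A\to\{0,1\}$. Stage $h$ has the states $(j,h)$ for $j\in[m]$, and a sink. The initial state is $(j,1)$ with $j$ uniform. For $h\le K$, action $a$ leads from $(j,h)$ to $(j,h+1)$ if $f(a)=\sigma_{j,h}$, and to the sink otherwise. For $h>K$, every action at $(j,h)$ pays $1$ and keeps $j$. Sinks lead to sinks, and all other rewards are $0$.

Let $\phi((j,h),a)$ be the basis vector indexed by $(j,f(a))$, and give the sinks zero features. Every $Q^\pi$ is exactly linear, with parameter norm at most $\sqrt{2m}H\le\sqrt dH$. An episode that enters a sink has gap at least $H/2$.

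Condition on the initial states, and let $n_j$ be the number of episodes in lock $j$. The bit $\sigma_{j,h}$ is independent of everything observed before the first action at $(j,h)$. We may therefore generate the run from independent fair bits $Y_{j,h}$, $h\le K$, by declaring this first action wrong exactly when $Y_{j,h}=1$.

An episode has at most one wrong action, and opening a lock requires visiting all its states. So at least $\min\{n_j,\sum_hY_{j,h}\}$ episodes of lock $j$ enter a sink. Since $\sum_hY_{j,h}\ge K/2$ with probability at least $1/2$, this count has expectation at least $\frac14\min\{n_j,K\}$.

Finally, $\sum_j\min\{n_j,K\}$ counts the episodes whose lock appeared fewer than $K$ times earlier. By Markov's inequality, each episode $t\le1+mK/2$ has this property with probability at least $1/2$. As $mK\ge dH/9$, the expected regret is at least $\frac H{16}\min\{T,dH/18\}$.
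\end{proof}

\subsection{Misspecification}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $n=2T$ and $\omega=2\sqrt{\ln n/(d-1)}$. Draw $y_1,\dots,y_n$ independently and uniformly from $\{\pm1\}^{d-1}/\sqrt{d-1}$. By Hoeffding's inequality, a given pair $i\ne j$ has $|\langle y_i,y_j\rangle|>\omega$ with probability at most $2n^{-2}$. So some choice has $|\langle y_i,y_j\rangle|\le\omega$ for all $i\ne j$. Fix this choice and a surjection $f:\A\to[n]$, and let $\gamma=\min\{1,\kappa/\omega\}$.

There is one state $s_h$ per stage. For $\sigma_h\in[n]$, its reward is $\gamma\,\I\{f(a)=\sigma_h\}$. Take
\[
\phi(s_h,a)=(1,y_{f(a)})/\sqrt2,\qquad \theta_h^\pi=\sqrt2\,\big(V^\pi(s_{h+1}),\gamma y_{\sigma_h}\big).
\]
The approximation error is at most $\gamma\omega\le\kappa$, and $\|\theta_h^\pi\|_2^2\le2((H-1)^2+1)\le dH^2$.

A zero reward at stage $h$ rules out only the value that was tried, and other stages reveal nothing about $\sigma_h$. So the learner ever tries $\sigma_h$ with probability at most $T/n=1/2$. The expected regret is at least
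\[
\frac{\gamma HT}2=\frac{HT}2\min\Big\{1,\ \frac\kappa2\sqrt{\frac{d-1}{\ln(2T)}}\Big\}.\qedhere
\]
\end{proof}

\end{document}
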